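# Solvability of Multi-Agent Pathfinding on Directed Graphs Is Fixed-Parameter Tractable in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a multi-agent pathfinding instance on a directed graph has a solution is NP-complete, even on acyclic graphs. For $k$ agents and $n$ vertices, searching the state space takes time $n^{O(k)}$. We show that the exponent need not depend on $k$: on arbitrary directed graphs, solvability can be decided in time $2^{2^{O(k\log k)}}n^{O(1)}$. This remains true if agents may rotate on fully occupied cycles of length at least three. In contrast, adding mobile obstacles that are not counted in $k$ makes the problem W[1]-hard, already on acyclic graphs.

## 1 Introduction

In multi-agent pathfinding on directed graphs (*diMAPF*), agents occupy distinct vertices and move along arcs to empty vertices. The question is whether they can all reach their destinations. Figure 1 shows a small instance.

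```
v1 ---> v2 --------> v3 ---> v4
          \          ^
           +-> v5 --+
```
*Figure 1: Agent A travels from $v_2$ to $v_3$, and agent B from $v_1$ to $v_4$.*

If $A$ goes straight to its destination, the instance can no longer be solved. It has to wait at $v_5$ until $B$ has passed. In a large graph there are many possible waiting places, the choices of different agents interact, and a wrong choice may be irreversible.

On undirected graphs, solvability is decidable in polynomial time, as Kornhauser et al. [11] showed. Botea et al. [2] obtained the same for strongly biconnected digraphs with at least two empty vertices. Nebel [12] proved that diMAPF is NP-hard, even on acyclic digraphs. He later showed that it is in NP, and that it is polynomial on strongly connected digraphs [13, 14]; see also Ardizzoni et al. [1]. His reduction uses a number of agents that grows with the formula. It therefore leaves open how hard it is to coordinate a few agents in a large network. To our knowledge, the best general bound for $k$ agents has been the $n^{O(k)}$ of state space search, even on acyclic digraphs.

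Related problems suggest that this bound might be essentially optimal. Finding disjoint paths in a digraph is NP-hard for two terminal pairs [8]. On acyclic digraphs it is W[1]-hard in the number of pairs [15], and sliding one independent set to another is W[1]-hard in the number of tokens [10]. Minimizing the makespan is W[1]-hard in the number of agents even on undirected graphs [7], although fixed-parameter algorithms for optimal motion planning exist on grids and some other restricted undirected graphs [3, 5].

We show that diMAPF is nevertheless fixed-parameter tractable in $k$, with no restriction on the digraph (Theorem 8). The proof has three parts. First, agents need to wait in only a bounded number of strongly connected components. Second, a region of the digraph either has so many alternative waiting places that an agent can be parked out of everybody's way, or it is covered by a few components and single-file corridors. Third, waiting in corridors can be moved to early positions that can be computed. When this last step fails, it reveals a new piece of information about a fixed solution, and that can happen only a bounded number of times.

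We also consider the robot movement problem with several robots, proposed by Wu and Grumbach [16]. If only the robots are counted, and not the mobile obstacles, this problem is W[1]-hard (Theorem 9).

## 2 Notation and Terminology

An instance consists of a digraph $D=(V,A)$ with $n$ vertices, a set $R$ of $k$ agents, and an initial and a goal *state*. A state is an injective map $R\to V$. A *move* takes one agent along an arc to an empty vertex. A *rotation* advances all agents on a fully occupied directed cycle with at least three vertices by one arc. A *plan* transforms the initial state into the goal state. We treat the variants with and without rotations together.

A *walk* may repeat vertices, and a *path* may not. A *component* is the vertex set of a strongly connected component. We number the components in topological order. The number of a component is its *rank*, and also the rank of its vertices. Ranks never decrease along a walk. For a set $W$ of components, $V(W)$ is their union. A component is *terminal* if it contains the start or the destination of an agent.

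A *placement* in a component $C$ is an injective map from a subset of $R$ to $C$. We write $\sigma-r$ for the placement or state $\sigma$ without agent $r$. A *local step* is a move or rotation inside a component. Two placements are *equivalent* if local steps transform the first into the second. We use two known facts.

* **(F1)** Every move inside a component can be undone by moves inside that component [1, 13].
* **(F2)** Equivalence of placements can be decided in polynomial time, with or without rotations [11, 14].

A rotation can be undone by repeating it, so equivalence is symmetric. By (F1), we may add the reverse of every arc that lies inside a component, and **we assume that this has been done**. The added arcs are not available for rotations.

A *run* is a sequence of moves of one agent. A set $W$ of components that includes the terminal ones is *sufficient* if some plan can be divided into runs and rotations between which all agents are in $V(W)$. By dividing the runs further, we obtain a *$W$-plan*. Its steps are local steps in components of $W$ and *transfers*, which are runs between two different components of $W$ with no inner vertex in $V(W)$. A $W$-plan can be divided into a $W'$-plan for every $W'\supseteq W$.

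A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)n^{O(1)}$ for a computable function $f$. All constants hidden by $O(\cdot)$ in this paper are absolute.

## 3 Waiting in Few Components

A component may be large, but its behavior toward the rest of the digraph has a small description. Fix $\min(k,|C|)$ vertices in each component $C$, and call a placement *standard* if it uses only these. For an agent $r$ of a placement $\sigma$, define the *gate*
$$U(\sigma,r)=\{\sigma'(r)\mid \sigma'\text{ is equivalent to }\sigma\}.$$
If $r$ is alone in $C$, its gate is all of $C$.

**Proposition 1.**

*(a) Every placement is equivalent to a standard one. In particular, a component has at most $k(k+1)^k$ gates.*

*(b) If $\sigma$ and $\sigma'$ are equivalent, then so are $\sigma-r$ and $\sigma'-r$.*

*(c) A gate can be computed in time $k^{O(k)}n^{O(1)}$.*

*Proof.* In a connected undirected graph, $j$ agents can be moved onto any $j$ given vertices in some order. To see this, take a spanning tree, fill or empty a leaf as required, delete the leaf, and continue. This gives (a).

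For (b), omit the moves of $r$. A rotation involving $r$ now takes place on a cycle with an empty vertex, so it can be replaced by moves.

For (c), we test each vertex $u\in C$. Call the connected components of the underlying graph of $C-u$ *branches*. We choose a set $B$ of at most $k^2$ vertices such that every placement with $r$ on $u$ is equivalent to one with $r$ on $u$ and all other agents in $B$.

If there are fewer than $k$ branches, let $B$ contain $k$ vertices of each branch, or the whole branch if it is smaller. The agents can reach $B$ within their branches. Otherwise, let $B$ consist of $k$ neighbors of $u$ in different branches. One of these branches is empty, and $r$ steps into it. The rest of $C$ is connected, so the other agents can move to the other vertices of $B$. Then $r$ returns.

It remains to compare at most $k^{2k}$ placements with $\sigma$, using (F2). ∎

The vertices of a gate are therefore interchangeable. Starting from $\sigma$, local steps allow $r$ to leave from any vertex of $U(\sigma,r)$, and by (b) the remaining agents can then be restored to $\sigma-r$. In the same way, starting from $\sigma-r$, agent $r$ can enter at any vertex of $U(\sigma,r)$, after which we can establish $\sigma$. We call this *using the gate*.

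**Proposition 2.** *Whether a given set $W$ is sufficient can be decided in time $(k|W|)^{O(k)}n^{O(1)}$.*

*Proof.* Check that $W$ contains the terminal components. Form an auxiliary digraph whose nodes are the initial state, the goal state, and the at most $(k|W|)^k$ states in $V(W)$ that are standard in every component. Join two states in both directions if they are equivalent in every component. Also add an arc from $\sigma$ to $\sigma'$ if, for some agent $r$,

* $\sigma(r)$ and $\sigma'(r)$ lie in different components,
* $\sigma-r$ and $\sigma'-r$ are equivalent in every component, and
* some path with no inner vertex in $V(W)$ leads from the gate of $r$ in $\sigma$ to its gate in $\sigma'$.

By using the gates, each arc can be realized by local steps and at most one transfer. Conversely, replace every intermediate state of a $W$-plan by an equivalent standard one. By Proposition 1(b), this gives a walk in the auxiliary digraph. A reachability test thus decides sufficiency. ∎

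Small sufficient sets exist for every solvable instance. As in Nebel's conditional proof of membership in NP [12], we look at the events at which agents change components. We then apply a crossing sequence argument in the style of Hennie [9]. From now on, let
$$m=2k\cdot k!.$$

**Proposition 3.** *Every solvable instance has a sufficient set of at most $m$ components.*

*Proof.* Take an inclusion-minimal sufficient set $W$, ordered by rank, and a $W$-plan. By minimality, the first and last members of $W$ are terminal. A *cut* separates two consecutive members of $W$. Consider all cuts between two consecutive terminal components. They are crossed by the same agents, and each of these agents crosses each cut by exactly one transfer.

Suppose that two of these cuts are crossed in the same temporal order $r_1,\dots,r_p$. The crossings of the lower cut divide the steps taking place entirely below it into sequences $L_0,\dots,L_p$. Likewise, the crossings of the upper cut divide the steps entirely above it into $H_0,\dots,H_p$. Let $Q_i$ be the walk of $r_i$ from the start of its transfer across the lower cut to the end of its transfer across the upper cut. Execute
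$$L_0,H_0,Q_1,L_1,H_1,\dots,Q_p,L_p,H_p.$$
The components of $W$ below the lower cut see the same events in the same order as before, and so do those above the upper cut. The inner vertices of each $Q_i$ lie in neither part and are empty. We have obtained a plan that does not wait between the two cuts, contradicting minimality.

Hence there are at most $k!$ cuts between consecutive terminal components, and $|W|\le(2k-1)k!+1\le m$. ∎

Trying all sets of $m$ components is too slow. The next two sections show how to find a sufficient set.

## 4 Corridors and Parking Lots

A set of vertices is *convex* if it contains every walk whose ends it contains. A convex set is a union of components.

A *corridor* is a path $v_1,\dots,v_p$ whose vertex set is convex and for which there is no arc $(v_i,v_j)$ with $j>i+1$. Since arcs inside components have been made symmetric, every arc between its vertices joins consecutive ones. Agents cannot pass each other in a corridor, and no rotation touches it.

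The components in a corridor are its *cells*. They are consecutive subpaths, ordered by rank. A subpath consisting of whole cells is again a corridor. By convexity, two corridors intersect in such a subpath or not at all.

The opposite of a corridor is a sequence of vertices that can be bypassed. A *lot* is a sequence $z_1,\dots,z_L$ of vertices of strictly increasing rank with the following property. Whenever $i<j<l$ and $z_l$ is reachable from $z_i$, it is reachable from $z_i$ by a path avoiding $z_j$. The *span* of a sequence of vertices is the interval from its smallest to its largest rank.

**Proposition 4.** *Given a convex set $Z$ and a positive integer $L$, one can find in polynomial time either a lot of length $L$ in $Z$, or fewer than $2L^2$ corridors and components whose union is $Z$.*

*Proof.* Order the components in $Z$ by reachability. By the algorithmic form of Dilworth's theorem [4], we find $L$ incomparable components or a cover by fewer than $L$ chains. In the first case, one vertex from each of the components gives a lot.

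In the second case, take for each chain a path $P$ in $Z$ that visits all its components. Divide $P$ into *blocks*, one for each component that it visits. A *segment* consists of consecutive blocks. A segment from $a$ to $b$ is *narrow* if every vertex that lies on some walk from $a$ to $b$ lies on all such walks. A narrow segment is convex and has no arc that skips a vertex, so it is a corridor.

Repeatedly remove from $P$ the shortest initial segment that is not narrow, for as long as there is one. Each removed segment, say from $a_j$ to $b_j$, has a witness $z_j$ that lies on some but not all walks from $a_j$ to $b_j$. The rank of $z_j$ lies in the span of the segment, and these spans are disjoint.

The witnesses form a lot. For $i<j<l$, go from $z_i$ to $b_i$, along $P$ to $a_j$, around $z_j$ to $b_j$, along $P$ to $a_l$, and on to $z_l$. Outside the bypass, this walk stays outside the span of segment $j$, so it avoids $z_j$.

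We are thus done if $L$ segments are removed. Otherwise, observe that each removed segment without its last block is narrow or empty, and so is the remainder of $P$. The components visited by $P$ are then covered by at most $2L-1$ corridors and components. Summing over the chains gives the bound. ∎

An agent with access to a long lot can be treated as if it had left the digraph. To state this precisely, let $K$ be a set of components that includes the terminal ones. A *relaxed $K$-plan* leads from the initial state to the goal state by local steps in $K$, runs ending in $V(K)$, and two further operations. An agent may be lifted off the digraph, and it may later be put back on an empty vertex of $V(K)$. The period in between is an *absence*.

The *size* of a relaxed plan is its number of runs plus twice its number of absences. Local steps are not counted.

A vertex $z$ is *suitable* for an absence if the lifting can be replaced by one run to $z$, and the return by one run from $z$. Each replacement may also use local steps in $K$, and must produce the same placements in $K$ as the operation it replaces. Other absent agents are ignored in this definition.

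**Proposition 5.** *Consider a relaxed $K$-plan of size at most $h$. Suppose that every absence has a lot of $36h^4$ suitable vertices whose span contains no rank of a component of $K$. Then $K$, together with the components of all vertices of these lots, is sufficient.*

*Proof.* Let $d=6h^2$, so that the lots have length $d^2$. For each absence $e$, choose a vertex $z_e$ of its lot, uniformly and independently. Let $J_e$ be the span of the lot vertices whose index differs from that of $z_e$ by at most $d$.

Replace the liftings and returns by runs, with one fixed replacement for each choice. There are now at most $h$ runs, and we may assume that they follow paths. The path of a run depends on $z_e$ only if the run begins or ends absence $e$. Consider two kinds of bad events.

1. Two intervals $J_e$ and $J_f$ with $e\ne f$ intersect.
2. A run not belonging to $e$ contains $z_e$, but contains none of the up to $d$ lot vertices immediately before $z_e$, or none of the up to $d$ immediately after it.

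If two intervals intersect, one contains the left end of the other. A given rank lies in $J_e$ for at most $2d+1$ choices of $z_e$. Events of the first kind therefore have total probability at most $3h^2/d$.

For the second kind, fix the path of the run. The indices that fail on a given side are more than $d$ apart, so there are at most $d$ of them. These events have total probability at most $2h^2/d$.

Since $5h^2/d<1$, some choice has no bad event. Whenever a run not belonging to $e$ passes $z_e$, it then passes lot vertices on both sides of $z_e$ with ranks in $J_e$. Replace the part between them by a path avoiding $z_e$. All ranks on the new part lie in $J_e$, so it also avoids $V(K)$ and every other chosen vertex. Replacements for different absences concern disjoint parts of the run, and the chosen vertices are distinct. No run is now blocked by a parked agent, and we have the required plan. ∎

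## 5 An Upper Bound for *diMAPF*

We describe an algorithm that guesses $m^{O(1)}$ bits, and at the end we try all guesses. For the analysis, fix a solvable instance, a sufficient set $W^*$ with $|W^*|\le m$, and a $W^*$-plan $\Pi$. The algorithm knows neither $W^*$ nor $\Pi$. They only determine which guesses are correct.

The algorithm maintains a *sketch* $(X,\mathcal T)$. Here $X$ is a set of components that includes the terminal ones. The family $\mathcal T$ consists of pairwise disjoint corridors, each of which avoids $V(X)$ and contains a component of $W^*$. Thus $|\mathcal T|\le m$. A component of $W^*$ is *uncovered* if it is neither in $X$ nor in one of these corridors.

By convexity, each agent of $\Pi$ enters and leaves a corridor $T\in\mathcal T$ at most once. It enters *regularly* if it uses an arc from $V(X)$ to the first vertex of $T$. It leaves *regularly* if it uses an arc from the last vertex of $T$ to $V(X)$.

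A cell of $T$ is *hot* if it belongs to $W^*$, or if an agent of $\Pi$ enters or leaves $T$ irregularly at that cell. Let $\eta(T)\ge1$ be the number of hot cells. The *core* of $T$ extends from its first hot cell to its last, inclusive. The cells before the core form the *approach*, which may be empty.

We measure progress by the nonnegative integer potential
$$\Phi=(4k+2)\cdot\#\{\text{uncovered components}\}+\sum_{T\in\mathcal T}\bigl(2\eta(T)-1\bigr).$$

**Proposition 6.** *Each of the following refinements gives a sketch of smaller potential.*

*(a) Add an uncovered component to $X$.*

*(b) Add to $\mathcal T$ a corridor that contains an uncovered component and avoids $V(X)$ and all corridors of $\mathcal T$.*

*(c) Add to $X$ a cell $c$ from the core of some $T\in\mathcal T$. Replace $T$ by those of the two remaining subpaths that contain a component of $W^*$.*

*Proof.* Enlarging $X$ creates no hot cell in an unchanged corridor. This proves (a).

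In (b), suppose that the corridor contains $w\ge1$ components of $W^*$. All of them were uncovered. The corridor has at most $w+2k$ hot cells, and $2(w+2k)-1<(4k+2)w$.

In (c), no component becomes uncovered. A move from the first subpath into $c$ is a regular exit, and a move from $c$ into the second subpath is a regular entry. All other entries and exits of the subpaths were entries and exits of $T$, and the regular ones stay regular. So no new hot cell appears.

If $c$ was hot, the subpaths contribute at most $2(\eta(T)-1)$. Otherwise $T$ had $\eta_1,\eta_2\ge1$ hot cells on the two sides of $c$, and the subpaths contribute at most $(2\eta_1-1)+(2\eta_2-1)=2\eta(T)-2$. ∎

Let $q=2k+(4k+2)m$. The next proposition is the main step. We try to imitate $\Pi$ while agents outside $V(X)$ wait only in approaches or in lots. This changes both their routes and the order in which they move. Every way in which the attempt can fail provides a refinement.

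**Proposition 7.** *There is a procedure that takes a sketch with $|X|\le q$, guesses $m^{O(1)}$ bits, and runs in time $(mn)^{O(1)}$. For suitable guesses, it either performs one refinement of Proposition 6 or outputs a sufficient set of size $m^{O(1)}$.*

*Proof.* The procedure keeps a list $K$ of components, initially $X$. It extends the list by guessing and answering *requests* for a cell of a corridor $T\in\mathcal T$. There are three kinds.

* **(R1)** Request the first cell of $T$, or the successor of a listed cell of $T$.
* **(R2)** Specify a gate $S$ of a listed component, a set $O\subseteq K$, and optionally a listed cell $c_0$ of $T$. Request the first cell of $T$, after $c_0$ if it is specified, that is reachable from $S$ by a walk with no inner vertex in $T\cup V(O)$.
* **(R3)** As in (R2), but with a walk from the cell to $S$.

A request is described by $O(|K|+k\log k+\log m)$ bits. It is answered by Proposition 1 and reachability tests. Note that $k^{O(k)}=m^{O(1)}$.

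We define the correct requests by constructing a relaxed plan from $\Pi$. The procedure itself does not have to carry out this construction. Each request that we make will have an answer in the approach or the core of its corridor. If an answer lies in the core, the correct guess is to stop and perform refinement (c). **We may therefore assume that all answers lie in approaches.** Requests of type (R1) then always have answers of the promised kind, since every approach is followed by a nonempty core.

*Trips.* Divide $\Pi$ into a $(W^*\cup X)$-plan and number its steps. A *trip* is the part of an agent's walk from leaving a component of $X$ to next reaching $V(X)$. There are at most $kq$ trips. While a trip is under way, we identify it with its agent.

A trip $e$ departs in some step $\alpha(e)$ and arrives in a step $\beta(e)\ge\alpha(e)$. Its *start gate* is the gate of its agent just before departure, and its *end gate* is the gate just after arrival. If $e$ visits $T\in\mathcal T$, let $\lambda(e,T)$ be the step in which it leaves $T$. Different trips leave in different steps. If $e$ leaves $T$ regularly, then $\lambda(e,T)=\beta(e)$.

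We need two properties of $\Pi$.

* **(P1)** A trip that enters no corridor of $\mathcal T$ regularly meets no approach. No trip meets an approach after it has left a corridor of $\mathcal T$.
* **(P2)** If $e$ enters and leaves $T$ regularly, and $g$ entered $T$ before step $\alpha(e)$, then $\lambda(g,T)<\lambda(e,T)$.

For (P1), an irregular entry occurs at a hot cell, from which the approach of that corridor is unreachable. A regular entry can only be the first arc of a trip. For (P2), either $g$ has left before $e$ enters, or it is ahead of $e$ and must leave before $e$ can reach the last vertex.

*The invariant.* We process the steps of $\Pi$ in order. After each of them, the relaxed plan satisfies the following conditions.

* **(I1)** The placements in the components of $X$ are the same as in $\Pi$.
* **(I2)** Every trip under way is either absent or alone in a listed cell. In the second case, the cell lies in the approach of a corridor that the trip has already entered in $\Pi$. The trip may already have left that corridor in $\Pi$.
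* **(I3)** If $g$ is ahead of $e$ on $T$ in the relaxed plan, and $e$ leaves $T$ regularly in $\Pi$, then $\lambda(g,T)<\lambda(e,T)$.

Suppose that $c$ is a listed cell beyond all occupied cells of its corridor. We can then *push the $j$ foremost agents past $c$*. To do so, request the $j$ cells following $c$ and move these agents there, foremost first, preserving their order.

*Relocation.* We use the following operation in two situations.

1. Trip $e$ is departing in the current step, does not arrive in it, and enters no corridor of $\mathcal T$ regularly. Let $S$ be its start gate.
2. Trip $e$ is foremost on a corridor $T$ in the relaxed plan. In $\Pi$, it has left $T$ but has not yet arrived. Let $S$ be its current cell, which is a gate.

Let $v$ be the position of $e$ in $\Pi$ after the current step. It lies in a component of $W^*\setminus X$. Let $O$ consist of $X$ and the cells that other agents occupy in the relaxed plan.

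There is a walk from $S$ to $v$ with no inner vertex in $V(O)$. In the first situation, follow the trip. In the second, go forward along $T$ to the hot cell at which the trip left $T$, and follow the trip from there. In both cases, (P1) shows that the part taken from the trip avoids the occupied cells.

If $v$ is in no corridor of $\mathcal T$, lift $e$ off the digraph and record $S$, $O$ and $v$.

Otherwise $v$ lies in some $T'\in\mathcal T$. In the second situation, $T'\ne T$. In both situations the trip has entered $T'$ irregularly. The walk above therefore first meets $T'$ in a hot cell, which is beyond all occupied cells of $T'$. Make request (R2) for $T'$, $S$ and $O$, with $c_0$ the foremost occupied cell of $T'$ if there is one. The answer $c$ exists and is no later than that hot cell.

Among the trips now on $T'$ that leave $T'$ regularly and before step $\lambda(e,T')$ in $\Pi$, let $g$ be the hindmost. Push $g$ and all agents ahead of it past $c$. If there is no such $g$, push nobody. Now use the gate $S$ and run $e$ to $c$ along the walk found by the request. This walk meets $T'$ only in its last vertex, so the pushed agents do not block it.

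Condition (I2) holds for $e$. For (I3), every trip $f$ ahead of $e$ satisfies
$$\lambda(f,T')\le\lambda(g,T')<\lambda(e,T').$$
Every trip behind $e$ that leaves $T'$ regularly does so after step $\lambda(e,T')$, by the choice of $g$. Hence (I3) is preserved.

*Processing a step.* Local steps in $X$ are copied. Other steps that contain neither a departure nor an arrival are skipped. If a trip departs and arrives in the same step and enters no corridor of $\mathcal T$ regularly, we copy it, which is legal by (P1). All remaining departures and arrivals are treated as follows, with the departure first if a step contains both.

1. **Departure with a regular entry into $T$.** Using (R1), advance every agent on $T$ by one cell, foremost first, and list the first cell of $T$. Move the departing agent into it. Property (P2) and condition (I2) give (I3).

2. **Any other departure.** Relocate the trip.

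3. **Arrival of an absent trip.** Put the agent back on its arrival vertex in $\Pi$. Record the end gate $S'$ and the set $O'$ consisting of $X$ and the currently occupied cells. By (P1), the part of the trip after its recorded vertex $v$ has no inner vertex in $V(O')$.

4. **Arrival of a trip $e$ that is on $T$ and leaves $T$ regularly in $\Pi$.** By (I3), all trips ahead of $e$ have already left $T$ in $\Pi$. They are still under way, so we can relocate them one by one, foremost first. None of them returns to $T$. Then run $e$ to the end of $T$ and along the last arc of its trip.

5. **Arrival of a trip $e$ that is on $T$ and leaves $T$ irregularly in $\Pi$.** Let $O$ consist of $X$ and the occupied cells. The trip leaves $T$ at a hot cell. By convexity and (P1), it continues to its end gate with no inner vertex in $T\cup V(O)$. Make request (R3) for this gate and $O$, with $c_0$ the foremost occupied cell of $T$. The answer $c$ exists and is no later than that hot cell. Push all agents ahead of $e$ past $c$. Run $e$ to $c$ and on along the walk found, and use the end gate to restore (I1).

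Pushing agents and removing them from a corridor preserve (I2) and (I3). The invariant is thus maintained. When $\Pi$ ends, all trips have arrived, and by (I1) we have a relaxed $K$-plan.

Each trip accounts for one departure, one arrival, and at most $k-1$ relocations of other trips. Each of these operations needs at most $k$ runs and $k$ requests. Each trip is absent at most once. So the number of requests and the size of the relaxed plan are both at most
$$h=4k^3q.$$

*Parking the absent agents.* The list $K$ is now final. Consider an absence with recorded data $S,O,v,S',O'$. The component of $v$ is uncovered, so it is not in $K$. Let $I$ be the maximal interval of ranks that contains the rank of $v$ and no rank of a component of $K$. Let $Z$ be the set of vertices $z$ with rank in $I$ for which there are

* a walk from $S$ to $z$ with no inner vertex in $V(O)$, and
* a walk from $z$ to $S'$ with no inner vertex in $V(O')$.

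We have seen that $v\in Z$. Every vertex of $Z$ is suitable for the absence, by using the gates $S$ and $S'$. Moreover, $Z$ is convex. A walk between two of its vertices has all its ranks in $I$ and so avoids $V(K)$, which lets us extend the defining walks to every vertex on it.

The set $Z$ is determined by $S,O,S',O'$ and $I$, without knowledge of $v$. The procedure guesses these data for every absence, computes $Z$, and applies Proposition 4 with $L=36h^4$.

If it obtains a lot for every absence, it outputs $K$ together with the components of the lot vertices. This set is sufficient by Proposition 5, and its size is at most $q+h+kqL=m^{O(1)}$.

Otherwise, some $Z$ is covered by fewer than $2L^2$ components and corridors. The procedure guesses one that contains $v$. If it is a component, refinement (a) applies. If it is a corridor, it avoids $V(X)$, because it lies in $Z$. Deleting from it the corridors of $\mathcal T$ leaves at most $m+1$ corridors. The procedure guesses the one containing $v$ and performs refinement (b).

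In total there are $m^{O(1)}$ guesses of $m^{O(1)}$ bits each, and all computations take time $(mn)^{O(1)}$. ∎

**Theorem 8.** *Solvability of diMAPF with $k$ agents on an arbitrary digraph with $n$ vertices can be decided deterministically in time $2^{2^{O(k\log k)}}n^{O(1)}$. The same holds if rotations on fully occupied cycles with at least three vertices are allowed.*

*Proof.* Start with $X$ equal to the set of terminal components and $\mathcal T=\emptyset$, and apply Proposition 7 repeatedly. For a solvable instance, the initial potential is at most $(4k+2)m$. Every refinement lowers the potential and adds at most one component to $X$. With correct guesses, we therefore always have $|X|\le q$, and a sufficient set of size $m^{O(1)}$ is output within $(4k+2)m+1$ rounds.

Try all $2^{m^{O(1)}}$ sequences of guesses. Abandon a sequence if it asks for an undefined operation or exceeds the stated bounds. Test each output set by Proposition 2, and accept if one of them is sufficient. A solvable instance is accepted for the correct guesses. An unsolvable instance has no sufficient set and is rejected.

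The running time is $2^{m^{O(1)}}n^{O(1)}$, and $m=2^{O(k\log k)}$. ∎

## 6 A Lower Bound for Robot Movement

In the *robot movement problem* with $k$ robots [16], the robots have destinations, and there are also *mobile obstacles*. Obstacles move by the same rules but may end anywhere. One might hope to extend Theorem 8 so that only the robots count. However, a robot's choice of route can force obstacles onto a large set of empty vertices, and different robots compete for these vertices.

**Theorem 9.** *With an unbounded number of mobile obstacles, solvability of the robot movement problem is W[1]-hard in the number of robots, even on acyclic digraphs.*

*Proof.* We reduce from Multicolored Independent Set, which is W[1]-hard by complementing the instances of Multicolored Clique [6]. We are given a graph with vertex classes $V_1,\dots,V_k$, and ask for an independent set with one vertex from each class.

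For each edge $e$, create an empty sink $y_e$. For each class $V_i$, create a robot with start $s_i$ and destination $t_i$. For each $v\in V_i$, create a path $P_v$ from $s_i$ to $t_i$ with one new inner vertex $p_{v,e}$ for each edge $e$ incident with $v$. Put an obstacle on $p_{v,e}$ and add the arc $(p_{v,e},y_e)$. The resulting digraph is acyclic and has polynomial size.

Given an independent set with one vertex from each class, move the obstacles on its paths to their sinks. No sink is needed twice. The robots can then follow these paths.

Conversely, in any solution robot $i$ follows a path $P_{v_i}$ with $v_i\in V_i$. It cannot pass an obstacle on this path, so all $\deg(v_i)$ obstacles must leave the path. They can only go to the $\deg(v_i)$ sinks of the edges incident with $v_i$, and so they fill all of them. No sink holds two obstacles, and hence the vertices $v_i$ are pairwise nonadjacent. ∎

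## 7 Conclusion and Outlook

The superpolynomial part of the cost of deciding diMAPF can be confined to the number of agents. This holds on all digraphs, although the disjoint paths problem is already NP-hard for two pairs. Unless FPT = W[1], the result does not extend to instances with arbitrarily many uncounted mobile obstacles.

Our dependence on $k$ is far too large for practical use. The second exponential comes entirely from Proposition 3. If every solvable instance has a sufficient set of size polynomial in $k$, then the same algorithm, run with that bound in place of $m$, takes time $2^{k^{O(1)}}n^{O(1)}$. We do not know whether such a bound holds. It would be a counterpart of Nebel's short solution hypothesis that counts waiting places instead of moves.
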